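\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{Weak Commutative Equivalence in Finite Codes:\\
A Counterexample and a Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give a word over $\{a,b\}$ the weight $2^n$, where $n$ is its number of $a$'s.
Kraizberg stated that every finite code has the same total weight, at each
length, as some prefix-free code. We show that this statement is false, by a
counterexample built from Shor's code. We then give a short proof that it holds
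for every finite code containing no power of $b$. For an arbitrary finite code,
it follows that the weights can be matched at all lengths but at most one, where
they differ by $1$. The counterexample shows that this error cannot always be
removed.
\end{abstract}

\section{Introduction}
\subsection{Some Background on Codes}

A general reference on codes is~\cite{BPR}. The few facts we use are proved
below. All words are over the alphabet $\{a,b\}$.

\begin{notation}
A word $w$ has length $|w|$, and contains $[w]_a$ letters $a$ and $[w]_b$
letters $b$. For sets of words $S$ and $T$, we put $ST=\{st:s\in S,\ t\in T\}$,
and $S^*$ is the set of all products of words of $S$, the empty product
included. For $0<p<1$, let
\[
\pi_p(S)=\sum_{w\in S}p^{[w]_a}(1-p)^{[w]_b}.
\]
\end{notation}

\begin{definition}
A finite set $C$ of nonempty words is a \emph{code} if each word of $C^*$ has
only one factorization into words of $C$. A set is \emph{prefix-free} if none of
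its words is a prefix of another.
\end{definition}

A finite prefix-free set of nonempty words is a code. A code contains at most
one power of $b$, because any two such powers commute. We need the following
classical inequality, whose proof is that of Karush~\cite{Karush}.

\begin{theorem}[Kraft--McMillan]\label{thm:kraft}
If $C$ is a code and $0<p<1$, then $\pi_p(C)\le1$.
\end{theorem}

\begin{proof}
Let $L$ bound the lengths in $C$. The words of any one length have total measure
$1$, so unique factorization gives $\pi_p(C)^n=\pi_p(C^n)\le nL$ for all
$n\ge1$. Take $n$th roots and let $n\to\infty$.
\end{proof}

Two codes are \emph{commutatively equivalent} if some bijection between them
preserves both $[w]_a$ and $[w]_b$. Perrin and Sch\"utzenberger~\cite{PS}
studied whether each code is equivalent in this sense to a prefix-free one.
Shor~\cite{Shor} answered negatively with the code
\[
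C_{\mathrm{Shor}}=b\{1,a,a^7,a^{13},a^{14}\}\ \cup\
\{a^3,a^8\}b\{1,a^2,a^4,a^6\}\ \cup\ a^{11}b\{1,a,a^2\},
\]
where $1$ is the empty word. It has $16$ words of length at most $15$, each with
a single $b$, while a prefix-free set has room for only $15$ such words. The
question restricted to finite maximal codes was recently also answered
negatively, by Gilburg; see De Felice, Gilburg, Perrin and
Reutenauer~\cite{DGPR}.

\subsection{Weights and Main Results}

\begin{definition}
The \emph{weight} of a finite set $S$ of words, and its \emph{weight at length
$k$}, are
\[
W(S)=\sum_{w\in S}2^{[w]_a},\qquad
W_k(S)=\sum_{\substack{w\in S\\|w|=k}}2^{[w]_a}.
\]
\end{definition}

Commutative equivalence preserves every $W_k$. The main theorem
of~\cite{Kraizberg} asserts that this much can always be achieved by a
prefix-free code.

\begin{claim}[{\cite[Theorem 1.9]{Kraizberg}}]\label{claim}
Each code $C$ admits a prefix-free code $P$ with $W_k(P)=W_k(C)$ for all
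$k\ge1$.
\end{claim}

The claim cannot be proved at full strength, because it is false.

\begin{theorem}\label{thm:false}
There is a finite code $C$, containing the word $b$, such that no prefix-free
code $P$ satisfies $W_k(P)=W_k(C)$ for all $k\ge1$.
\end{theorem}

It becomes true after the smallest possible change to the weights, and the
corrected statement has a short direct proof.

\begin{theorem}\label{thm:true}
Each finite code $C$ admits a prefix-free code $P$ such that, for all $k\ge1$,
\[
W_k(P)=
\begin{cases}
W_k(C)-1&\text{if }b^k\in C,\\
W_k(C)&\text{otherwise.}
\end{cases}
\]
The first case occurs for at most one $k$. In particular, Claim~\ref{claim}
holds for every code that contains no power of $b$.
\end{theorem}

\begin{remark}
The inductive step in~\cite[Section 2.2]{Kraizberg} takes a word that is absent
from the prefix-free code built so far, extends it, and asserts that the
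extension has no prefix in that code. This can fail: $ba$ is absent from
$\{b,ab\}$, yet all its extensions begin with $b$. The correspondence with
symmetric trees, which is the other result of~\cite{Kraizberg}, is neither used
nor affected here.
\end{remark}

\section{Proofs of Main Results}

The two proofs are independent of each other.

\subsection{Proof of Theorem~\ref{thm:false}}

We first build a code whose weights a prefix-free code can match only by
replacing some words with words having fewer $a$'s. Such a replacement increases
$\pi_p$ for small $p$. We then enlarge the code until Theorem~\ref{thm:kraft}
leaves no room for the increase.

The first lemma rests on the disjointness of differences that makes
$C_{\mathrm{Shor}}$ a code~\cite{Shor}. For other constructions of codes with
one $b$ per word from residue classes of exponents, see~\cite{Cordero}.

\begin{lemma}\label{lem:seed}
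There is a code $X$ containing $b$, all of whose words have exactly one $b$,
which consists of $48$ \emph{short} words of pairwise distinct lengths at most
$132$, and $90$ \emph{long} words of length $135$.
\end{lemma}

\begin{proof}
Write $C_{\mathrm{Shor}}=\{a^iba^j:i\in I,\ j\in J_i\}$ with $I=\{0,3,8,11\}$,
and define shifts $c_i$ by the following table.
\[
\begin{array}{c|l|c|l|l}
i&J_i&c_i&i+J_i&\text{positive differences in }J_i\\ \hline
0&0,1,7,13,14&0&0,1,7,13,14&1,6,7,12,13,14\\
3&0,2,4,6&3&3,5,7,9&2,4,6\\
8&0,2,4,6&3&8,10,12,14&2,4,6\\
11&0,1,2&6&11,12,13&1,2
\end{array}
\]
The words of $X$ are
\begin{align*}
\text{short:}\quad&a^{9i+s}\,b\,a^{9j+c_i}
 &&(i\in I,\ j\in J_i,\ s\in\{0,1,2\}),\\
\text{long:}\quad&a^m\,b\,a^{134-m}
 &&(0\le m\le134,\ m\not\equiv0,1,2\bmod 9).
\end{align*}
There are $3\cdot16=48$ short words, including $b$, and $6\cdot15=90$ long ones.
A short word has length $1+9(i+j)+(c_i+s)\le132$. Since $0\le c_i+s\le8$, this
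length determines $i+j$, $c_i$ and $s$. By the table, it then determines the
word.

To see that $X$ is a code, let $G=\{\pm9g:g=1,2,4,6,7,12,13,14\}$. Any two
distinct words $a^mba^n$ and $a^{m'}ba^{n'}$ of $X$ satisfy
\begin{equation}\label{eq:offset}
m-m'\in G\cup\{0\}\quad\Longrightarrow\quad n-n'\in G.
\end{equation}
Indeed, the hypothesis gives $m\equiv m'\pmod 9$, so the words are both long, or
both short with the same $s$. If they are long, then $n-n'=m'-m\ne0$. If they
are short, then $m-m'=9(i-i')$. The positive differences in $I$ are $3,5,8,11$,
so the hypothesis forces $i=i'$. Hence $n-n'=9(j-j')$ with distinct
$j,j'\in J_i$, and this lies in $G$ by the table.

Suppose that a word has two different factorizations over $X$. After cancelling
common initial factors, we may assume that the first factors differ. Counting
$b$'s shows that both factorizations have the same number $r$ of factors. Call
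them $a^{m_t}ba^{n_t}$ and $a^{m'_t}ba^{n'_t}$, for $1\le t\le r$. Comparing
runs of $a$'s gives
\[
m_1=m'_1,\qquad m_{t+1}-m'_{t+1}=n'_t-n_t\quad(t<r),\qquad n_r=n'_r.
\]
Since $G=-G$ and $0\notin G$, induction with~\eqref{eq:offset} yields
$n_t-n'_t\in G$ for every $t$. This contradicts $n_r=n'_r$.
\end{proof}

Say that a code $C$ \emph{covers} a word $u$ if $b^iub^j\in C^*$ for some
$i,j\ge0$. The next lemma adapts the classical device of enlarging a code by a
word that occurs in no message; see~\cite{BPR,ER}, and~\cite{RSS} for
completions of codes containing a letter.

\begin{lemma}\label{lem:adjoin}
Let $C$ be a code with maximal length $L$, and let $u$ be a word that begins and
ends with $a$ and is not covered by $C$. If $N\ge\max(L,|u|)$ and $w=b^Nub^N$,
then $C\cup\{w\}$ is a code.
\end{lemma}

\begin{proof}
Fix a factorization of a word $z$ over $C\cup\{w\}$. Consider any occurrence of
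$w$ in $z$, and call its central copy of $u$ the \emph{core}. We show that this
occurrence is one of the factors.

Suppose first that some $a$ of the core lies in a factor equal to $w$. Then the
core of that factor overlaps ours, and lies within our occurrence of $w$ because
$|u|\le N$. It begins and ends with $a$, so it lies within our core. The two
cores therefore coincide, as required.

Otherwise, consider the factors that meet the core. The first and the last each
contain an $a$ of the core, so they belong to $C$. Any others lie inside the
core, so they are shorter than $w$ and also belong to $C$. Since $L\le N$, the
product of these factors has the form $b^iub^j$. This is impossible, as $u$ is
not covered.

Thus $z$ determines the positions of the factors equal to $w$. The remaining
pieces of $z$ factor uniquely over $C$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $X$ be a code containing $b$, and let $D\ge1$. There is a finite code
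$C\supseteq X$ such that the words of $C\setminus X$ have pairwise distinct
lengths, greater than all lengths in $X$, and
\[
\pi_p(C)\ge1-O(p^D)\qquad\text{as }p\to0.
\]
\end{lemma}

\begin{proof}
If a code $C$ contains $b$ and has maximal length $L$, then
\begin{equation}\label{eq:cover}
C\text{ covers }u\quad\Longleftrightarrow\quad b^Lub^L\in C^*.
\end{equation}
Indeed, in $b^iub^j\in C^*$ either exponent can be increased, as $b\in C$. If
$i>L$, the first factor is a power of $b$, hence equals $b$, and can be deleted.
The same holds for $j$. Note also that adding or deleting $b$'s at the ends of
$u$ does not affect whether $u$ is covered.

\medskip
\emph{Construction.} We build codes $X=C_1\subseteq C_2\subseteq\dots\subseteq
C_D$ such that $C_m$ covers all words with fewer than $m$ letters $a$. This
holds for $m=1$. Given $C_m$, with maximal length $L$, consider the words $u$
that begin and end with $a$ and have $[u]_a=m$. If $u=u_1b^{2L}u_2$, then $u_1$
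and $u_2$ each have fewer than $m$ letters $a$, so by~\eqref{eq:cover},
\[
b^Lub^L=(b^Lu_1b^L)(b^Lu_2b^L)\in C_m^*.
\]
The remaining words $u$ avoid $b^{2L}$, and so form a finite list. Go through
this list, and whenever a word is not covered by the current code, apply
Lemma~\ref{lem:adjoin} to cover it. Covered words stay covered, so the result is
a suitable $C_{m+1}$. Each adjoined word is longer than all earlier ones. Put
$C=C_D$.

\medskip
\emph{Estimate.} Now let $L$ be the maximal length in $C$. Let $R$ be the set of
words with fewer than $D$ letters $a$ in which $b^{2L}$ occurs as a suffix and
nowhere else. This is a finite prefix-free set. For $r=ub^{2L}\in R$,
equivalence~\eqref{eq:cover} gives $b^Lr=(b^Lub^L)b^L\in C^*b^L$. By induction,
$b^LR^*\subseteq C^*b^L$. Therefore
\[
\sum_{n\ge0}\pi_p(R)^n=\pi_p(R^*)\le\pi_p(C^*)=\sum_{n\ge0}\pi_p(C)^n .
\]
As $\pi_p(R)\le1$, it follows that $\pi_p(C)\ge\pi_p(R)$.

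Finally, draw $2LD$ independent letters, each equal to $a$ with probability $p$.
If fewer than $D$ of them are $a$, then one of the $D$ consecutive blocks of
length $2L$ equals $b^{2L}$, and so the word drawn has a prefix in $R$. By the
union bound,
\[
\pi_p(C)\ge\pi_p(R)\ge1-\binom{2LD}{D}p^D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Apply Lemma~\ref{lem:complete}, with $D=134$, to the code $X$ of
Lemma~\ref{lem:seed}. The resulting code $C$ has $W_{135}(C)=90\cdot2^{134}$,
and has at most one word of each length other than $135$. Suppose that $P$ is a
prefix-free code with $W_k(P)=W_k(C)$ for all $k\ge1$.

Let $w\in C$ have length $k\ne135$. Since $W_k(P)=2^{[w]_a}$, there are two
possibilities.
\begin{itemize}
\item $P$ has a single word of length $k$, and it has $[w]_a$ letters $a$. We
call this word and $w$ \emph{matched}.
\item $P$ has words of length $k$, and all of them have fewer $a$'s than $w$.
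\end{itemize}
Let $C^\circ$ and $P^\circ$ be what remains of $C$ and $P$ after the matched
pairs are deleted.

We show that $P^\circ$ has a word with at most $133$ letters $a$. This is clear
if some short word of $X$ is unmatched. Otherwise $P$ has $48$ words of length
less than $135$, each with exactly one $b$. Pad them on the right with $a$'s to
length $135$. As $P$ is prefix-free, this gives $48$ distinct words outside $P$.
So $P$ contains at most $135-48=87$ words of length $135$ with exactly one $b$.
Together with $a^{135}$, these weigh at most
\[
87\cdot2^{134}+2^{135}=89\cdot2^{134}<W_{135}(P).
\]
Hence $P$ has a word of length $135$ with at least two $b$'s, and this word lies
in $P^\circ$.

Let $d\le133$ be the least number of $a$'s in a word of $P^\circ$. Every word of
$C^\circ$ has more than $d$ letters $a$: the long words have $134$, and the
others fall under the second possibility above. Thus, for some integer $c\ge1$,
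\[
\pi_p(P)-\pi_p(C)=\pi_p(P^\circ)-\pi_p(C^\circ)=c\,p^d+O(p^{d+1}).
\]
Since $\pi_p(C)\ge1-O(p^{134})$ and $d<134$, we get $\pi_p(P)>1$ for small $p$.
This contradicts Theorem~\ref{thm:kraft}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:true}}

We build $P$ one length at a time, as in the usual proof of the converse to
Kraft's inequality. Like~\cite[Lemma 2.6]{Kraizberg}, the argument selects
powers of two with a prescribed sum. The difference is that we select the words
that are left \emph{unused}, and maintain one property of them.

Call a set $F$ of words of a common length \emph{gapless} if
$\{[w]_a:w\in F\}=\{0,1,\dots,h\}$ for some $h\ge0$.

\begin{lemma}\label{lem:counter}
If $F$ is gapless and $r$ is odd with $1\le r\le3W(F)$, then $F\{a,b\}$ has a
gapless subset of weight $r$.
\end{lemma}

\begin{proof}
The set $E=F\{a,b\}$ has weight $3W(F)$. It contains one power of $b$, and no
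word with more than $h+1$ letters $a$. For $1\le i\le h$, it contains at least
two words with $i$ letters $a$, one ending in $a$ and one ending in $b$.

The power of $b$ alone is a gapless subset of weight $1$. Given a gapless
$F'\subsetneq E$, choose $w\in E\setminus F'$ with $j=[w]_a$ minimal, so that
$1\le j\le h+1$. Add $w$ to $F'$, and for each $1\le i<j$ remove one word with
$i$ letters $a$. By minimality, $F'$ had at least two such words, so the new set
is gapless. Its weight has grown by
\[
2^j-\sum_{1\le i<j}2^i=2.
\]
Repeating this step reaches every odd number up to $W(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
Let $n_k$ be the value required of $W_k(P)$. It is even, since $b^k$ is the only
word of length $k$ with odd weight. Put $r_0=1$ and $r_k=3r_{k-1}-n_k$. Each
$r_k$ is odd, and Theorem~\ref{thm:kraft} gives
\[
3^{-k}r_k=1-\sum_{j=1}^k3^{-j}n_j\ge1-\pi_{2/3}(C)\ge0.
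\]
Hence $1\le r_k\le3r_{k-1}$. Let $F_0$ consist of the empty word, and let $M$
bound the lengths in $C$. For $k=1,\dots,M$, Lemma~\ref{lem:counter} provides a
gapless set $F_k\subseteq F_{k-1}\{a,b\}$ of weight $r_k$. Put
\[
P=\bigcup_{k=1}^M\bigl(F_{k-1}\{a,b\}\setminus F_k\bigr).
\]
Every proper prefix of a word of $P$ lies in some $F_j$, and hence outside $P$.
So $P$ is prefix-free. Moreover, $W_k(P)=3r_{k-1}-r_k=n_k$ for $k\le M$, and
$W_k(P)=0=n_k$ for $k>M$.
\end{proof}

\section{Further Discussion}

Claim~\ref{claim} also holds when $C$ contains $b^M$ and no longer word. In the
last proof we have $b^M\in F_M$, so $P\cup\{b^M\}$ is prefix-free and has exactly
the weights of $C$.

The code of Theorem~\ref{thm:false} comes from $138$ explicit words by a finite
procedure, and we have not tried to make it small. It contains no power of $a$,
whereas a finite maximal code contains a power of every letter~\cite{BPR}. We
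therefore leave open whether Claim~\ref{claim} holds for all finite maximal
codes. By~\cite{DGPR}, a positive answer could not come from commutative
equivalence alone.

\end{document}
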